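\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Entropy rate series of algebraic measures: exactness and superexponential summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an alphabet $K$ with $q$ symbols. Marchand, Mulherkar and Nachtergaele expressed the entropy rate of a positive Markov source under one specific noise model as a geometrically convergent series. We define a series of this form for every ergodic finite-dimensional algebraic measure on $K^{\mathbb Z}$, bound its excess over the entropy rate, and give a necessary and sufficient condition for the excess to vanish. This determines the memoryless channels for which the formula is exact for all irreducible Markov sources. We then consider hidden Markov processes with $d\ge2$ states in which the matrix $E_0$ of one symbol is primitive and the other symbols have matrices of rank one. This class contains the original model, with $d=q$. Explicit weights on the first $N$ terms reduce the error from exponential to $\exp(-cN^{d/(d-1)})$. For almost every $E_0$, both the exponent and our constant are optimal in the worst case over this class, among weights that depend only on $E_0$.
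\end{abstract}

\section{Introduction}
This paper is about exact series for the entropy rate of an algebraic measure on $K^{\mathbb Z}$, where $K=\{0,\dots,q-1\}$. Algebraic measures \cite{FNS} are translation-invariant measures whose cylinder probabilities are given by products of matrices. They include all stationary hidden Markov processes with finitely many states. We ask when a series of the kind found in \cite{MMN} gives the entropy rate, and how quickly the series of \cite{MMN} can be summed.

Write $\eta(x)=-x\log x$, with natural logarithms. A stationary source with law $\mu$ produces information at the rate
\[
H(\mu)=\lim_{n\to\infty}\frac1n\sum_{w\in K^n}\eta(\mu(w)).
\]
For hidden Markov processes, Blackwell \cite{Bl} represented this limit as an integral against a measure $\phi$ on a simplex, which is usually hard to describe. Approximation by conditional block entropies is studied in \cite{Bi,Tr}, and approximation along trajectories of the filter in \cite{JC}. Cycle expansions are developed in \cite{Al,Po}, and for Lyapunov exponents in \cite{JM}. Under positivity assumptions they converge superexponentially in the word length, but they sum over exponentially many words.

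The integral becomes a series when an output symbol reveals the hidden state. This was used by Gilbert \cite{Gi} for two states and by Han and Marcus \cite{HM} for binary outputs. Matrices of rank one lead to similar series for Lyapunov exponents \cite{LR,DDGK}. Marchand, Mulherkar and Nachtergaele \cite{MMN} treat a $q$ state Markov source with positive transition matrix. In their model the symbol $0$ is received correctly, and a symbol $a\ne0$ is turned into $0$ with probability $\epsilon_a\in(0,1)$. Their formula has the form
\begin{equation}\label{eq:old}
H(\mu)=\sum_{j=1}^{q-1}\sum_{m\ge0}h(\Gamma_0^me_j)\,c_{j,m}\,\Phi_j ,
\end{equation}
where the points $\Gamma_0^me_j$ are atoms of $\phi$ and $\Phi$ solves a linear system. Stopping at $m=N$ gives an error $O(\gamma^N)$ with $\gamma<1$. Mulherkar \cite{Mu} deduced that, for a fixed model, accuracy $\delta$ takes $O(\log(1/\delta))$ operations.

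We improve this result in two directions. First, we remove the noise model and all positivity assumptions on the matrices. To every ergodic finite-dimensional algebraic measure we attach an integer $s\ge1$ and, for suitable sets $Z$ of words, a series $H_Z$ generalizing (\ref{eq:old}). We prove that
\[
0\le H_Z-H(\mu)\le\mu(Z)\log s,
\]
and that $H_Z=H(\mu)$ if and only if $s=1$. This can happen even when no word has a matrix of rank one. For a memoryless channel whose output depends on its input, the formula is exact for all irreducible Markov sources if some output symbol identifies the input. Otherwise it fails for almost every source.

Second, in the model of \cite{MMN} we multiply the terms $m\le N$ of (\ref{eq:old}) by explicit bounded weights and obtain an error $O(\exp(-cN^{q/(q-1)}))$. The operation count for a fixed model falls to $(\log(1/\delta))^{1-1/q+o(1)}$. The method applies whenever the matrix $E_0$ of one symbol is primitive and the other symbols have nonnegative matrices of rank one. In the worst case over this larger class, and for almost every $E_0$, we prove a matching lower bound for all weights that depend only on $E_0$.

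Several of the ideas we use are classical. Looking at the smallest subspaces charged by a stationary measure goes back to Furstenberg \cite{Fu}. Our weights are those of Richardson extrapolation \cite{Si}. The exponent comes from counting monomials, as in eigenvalue estimates for analytic transfer operators \cite{BJ}.

Section \ref{sec:setup} collects the facts we need about algebraic measures. Section \ref{sec:support} describes the subspaces that carry $\phi$. The entropy rate formula and the classification of noise models are proved in Section \ref{sec:formula}. Section \ref{sec:approx} treats the weighted series and its optimality.

\section{Setup}\label{sec:setup}
\subsection{Algebraic measures}
In this paper an \emph{algebraic measure} is a translation-invariant probability measure $\mu$ on $K^{\mathbb Z}$ such that
\[
\mu(w)=\tau E_w\sigma,\qquad E_w=E_{w_1}\cdots E_{w_n},
\]
for every word $w=w_1\cdots w_n$, including the empty word. Here the $E_a$ are real $d\times d$ matrices, $\tau$ is a row and $\sigma$ is a column. Put $E=\sum_aE_a$. For example, let a Markov source with transition matrix $P$ and stationary law $\tau$ pass through a memoryless channel, and let $R_{ab}$ be the probability of output $a$ given input $b$. Then $\sigma$ is the column of ones and
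\begin{equation}\label{eq:hmm}
E_a=D_aP,\qquad D_a=\diag(R_{ab})_b .
\end{equation}

Until Section \ref{sec:approx} we assume that $\mu$ is ergodic and use a representation with the least possible $d$. The rows $\tau E_w$ then span $\R^d$, and so do the columns $E_w\sigma$, since otherwise we could restrict to their span. A matrix $A$ is therefore determined by the numbers $\tau E_xAE_y\sigma$. It follows that $\tau E=\tau$, that $E\sigma=\sigma$, and that $E_w=0$ exactly when $\mu(w)=0$. The rank of $E_w$ is that of the array $(\mu(xwy))_{x,y}$, so it is at most the rank in any other representation.

The role of the simplex is played by the compact convex set
\[
\W=\{v\in\R^d: v\sigma=1,\ vE_w\sigma\ge0\text{ for all }w\}.
\]
Each $v\in\W$ defines a probability measure on $K^{\mathbb N}$ by $\mu_v(w)=vE_w\sigma$. If $\mu_v(w)=0$, then all extensions of $w$ have probability zero, so $vE_w=0$. Otherwise we set
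\[
\Gamma_wv=\frac{vE_w}{vE_w\sigma}\in\W .
\]
Since $\W$ contains the points $\Gamma_w\tau$, it spans $\R^d$. Thus $v\mapsto\mu_v$ extends to an injective linear map from $\R^d$ to signed measures.

\subsection{Entropy rate of algebraic measures}
Let $(Y_t)$ be the coordinate process, with probability $\PP=\mu$ and expectation $\EE$. Because $\tau E=\tau$, the vectors $\Gamma_{Y_{t-n+1}\cdots Y_t}\tau$ form a bounded martingale in $n$. Call its limit $\xi_t$. Passing to the limit in $\mu(wy)/\mu(w)=(\Gamma_w\tau)E_y\sigma$ shows that $\mu_{\xi_t}$ is the conditional law of $Y_{t+1}Y_{t+2}\cdots$ given the past up to time $t$. In particular $\xi_{t+1}=\Gamma_{Y_{t+1}}\xi_t$ almost surely. Stationarity and martingale convergence give
\begin{equation}\label{eq:mart}
\EE\,\|\xi_n-\Gamma_{Y_1\cdots Y_n}\tau\|\longrightarrow0 .
\end{equation}
Let $\phi$ be the law of $\xi_0$. The entropy rate is the conditional entropy of $Y_1$ given the past, which yields Blackwell's formula
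\begin{equation}\label{eq:blackwell}
H(\mu)=\int_\W h\,d\phi,\qquad h(v)=\sum_{a\in K}\eta(vE_a\sigma).
\end{equation}

\begin{lemma}\label{lem:basic}
(i) If $v\ne0$, the rows $vE_w$ span $\R^d$.

(ii) If $\mu(z)>0$, there are $C$ and $\gamma<1$ such that, for all $v\in\W$, the first $n$ symbols contain no copy of $z$ with $\mu_v$-probability at most $C\gamma^n$.

(iii) For every $v\in\R^d$,
\[
\sum_{|w|=n,\ \mu(w)>0}\|vE_w-(vE_w\sigma)\Gamma_w\tau\|\longrightarrow0 .
\]
\end{lemma}
\begin{IEEEproof}
By ergodicity the Ces\`aro means of $\tau E_xE^kE_y\sigma$ tend to $\mu(x)\mu(y)$. Hence $\frac1n\sum_{k<n}E^k\to\sigma\tau$.

(i) Choose $y$ with $vE_y\sigma\ne0$. The span contains all $vE_yE^k$. It therefore contains $\tau$, and so every $\tau E_w$.

(ii) The means $\frac1n\sum_{k<n}vE^kE_z\sigma$ tend to $\mu(z)$ uniformly on $\W$. So for some $L$ the word $z$ appears within $L$ symbols with probability at least $\mu(z)/2$, under every $\mu_v$. Given these $L$ symbols, the remaining ones have law $\mu_{v'}$ for some $v'\in\W$, and we iterate.

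(iii) By linearity we may take $v=\tau E_x$. Let $A_w$ be the event that $x$ ends at time $0$ and $Y_1\cdots Y_n=w$. Then $vE_w=\EE[\xi_n;A_w]$ and $vE_w\sigma=\PP(A_w)$. So the sum is at most the expectation in (\ref{eq:mart}).
\end{IEEEproof}

\section{Markers and support of the measure $\phi$}\label{sec:support}
Words of least rank will take the place of the unambiguous symbols of \cite{MMN}. Let $r$ be the least rank of a nonzero matrix $E_w$. A \emph{marker} is a nonempty word $z$ such that $E_z$ has rank $r$. Put $U_z=\R^dE_z$. By minimality of $r$, each $E_w$ is either zero or injective on $U_z$. The nonzero restrictions $E_{uz}|_{U_z}$, where $u$ is any word, therefore form a semigroup $S_z$ of invertible maps of $U_z$. It is nonempty by Lemma \ref{lem:basic}(i).

Call a nonzero subspace $V\subset U_z$ \emph{periodic} if $\{Vg:g\in S_z\}$ is finite. The space $U_z$ is periodic. The periodic subspaces of least dimension are the \emph{blocks} of $z$. Although they are defined by the matrices alone, the blocks locate $\phi$. Let $B_z$ be the event that a copy of $z$ ends at time $0$, and put $\phi_z(A)=\PP(B_z,\ \xi_0\in A)$.

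\begin{proposition}\label{prop:support}
Let $s$ be the least dimension of a linear subspace of positive $\phi$-measure, and let $z$ be a marker.

(i) There are $r/s$ blocks of $z$. Each has dimension $s$, and $U_z$ is their direct sum.

(ii) The blocks carry $\phi_z$, and each has positive $\phi_z$-measure.

(iii) If $V$ is a block of $z$ and $zw$ ends with a marker $z'$, then $VE_w$ is zero or a block of $z'$.
\end{proposition}
\begin{IEEEproof}
Take an $s$-dimensional subspace of positive measure, and let $\V$ be the countable family of its images under all $E_w$. If $\xi_t$ lies in a member of $\V$, so does $\xi_{t+1}$. By ergodicity this happens almost surely. Distinct members meet in dimension less than $s$, hence in a null set. So $\xi_t$ almost surely lies in exactly one member $V_t$, which has dimension $s$, and
\[
V_{t+1}=V_tE_{Y_{t+1}} .
\]
In particular $V_0\subset U_z$ on $B_z$. Let $\V_z=\{V\in\V:\phi_z(V)>0\}$. We prove (i)--(iii) for this family and then identify it with the family of blocks. Statement (ii) is clear.

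\emph{Step 1: transport.} Suppose that $V\in\V_z$, that $zw$ ends with $z'$, and that $VE_w\neq0$. Then $E_w$ is injective on $V$, so $\mu_v(w)>0$ for all $v\in V\cap\W$. The event $B_z\cap\{V_0=V,\ Y_1\cdots Y_{|w|}=w\}$ thus has positive probability. On it $V_{|w|}=VE_w$, so $VE_w\in\V_{z'}$. This is (iii). In particular the sum of the members of $\V_z$ contains $VE_uE_z$ for all $u$. By Lemma \ref{lem:basic}(i) this sum is $U_z$.

\emph{Step 2: the sum is direct.} Condition on $B_z$, and let $\dots<T_{-1}<T_0=0<T_1<\cdots$ be the times at which $z$ ends. Put
\[
W_n=Y_1\cdots Y_{T_n},\qquad W_n^-=Y_{T_{-n}+1}\cdots Y_0 .
\]
The first return map preserves the conditional measure, so $(V_{T_n},W_n)$ has the law of $(V_0,W_n^-)$. The $\sigma$-fields generated by the $W_n^-$ increase to the whole past, which determines $V_0$. Hence $V_{T_n}$ can be guessed from $W_n$ with error probability tending to zero. But $V_{T_n}=V_0E_{W_n}$, and $E_{W_n}$ is injective on $U_z$. So $V_0$ can be guessed from $W_n$ equally well. It follows that, on $B_z$, the subspace $V_0$ is almost surely a function of the future $Y_1Y_2\cdots$.

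There are therefore disjoint measurable sets $A_V\subset K^{\mathbb N}$, for $V\in\V_z$, such that $\mu_v(A_V)=1$ for $\phi_z$-almost all $v\in V$. These vectors span $V$, because its proper subspaces are null. Thus the signed measure $\mu_v$ is carried by $A_V$ for every $v\in V$. Since $v\mapsto\mu_v$ is injective, the members of $\V_z$ are linearly independent. This proves (i) for $\V_z$. By Step 1, each $g\in S_z$ permutes the finite family $\V_z$, so its members are periodic.

\emph{Step 3: identification.} Let $V'$ be any periodic subspace and put $X=\bigcup_{g\in S_z}V'g$. This is a finite union of subspaces, and $XE_w\subset X$ whenever $w$ ends with $z$. It spans $U_z$ by Lemma \ref{lem:basic}(i), so $\tau E_z=\sum_iv_i$ with finitely many $v_i\in X$. If $w$ ends with $z$ and $\mu(w)>0$, then
\[
\mu(zw)\dist(\Gamma_w\tau,X)\le\sum_i|v_iE_w\sigma|\dist(\Gamma_w\tau,X)
\le\sum_i\|v_iE_w-(v_iE_w\sigma)\Gamma_w\tau\| .
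\]
Sum over such $w$ of length $n$. Lemma \ref{lem:basic}(iii) and (\ref{eq:mart}) give
\[
\EE[\dist(\xi_n,X);\ z\text{ ends at times }0\text{ and }n]\longrightarrow0 .
\]
By ergodicity the Ces\`aro limit of this sequence is $\mu(z)\int\dist(v,X)\,d\phi_z$. So $X$ carries $\phi_z$, and $\dim V'\ge s$. If $\dim V'=s$, then some $V'g$ meets a member of $\V_z$ in a set of positive measure and hence equals it. Since $g$ is invertible and permutes $\V_z$, we get $V'\in\V_z$.
\end{IEEEproof}

Thus $s=1$ exactly when $U_z$ has a basis in which every element of $S_z$ is \emph{monomial}, that is, has one nonzero entry in each row and column. This property does not depend on the marker, and it is automatic when $r=1$.

\section{Entropy rate formulas for an algebraic measure}\label{sec:formula}
Let $Z$ be a nonempty set of markers of a common length, and put $\mu(Z)=\sum_{z\in Z}\mu(z)$. For $z\in Z$ let $V_{z,1},\dots,V_{z,r/s}$ be its blocks. Define numbers $\Phi_{z,j}$ and vectors $e_{z,j}$ by the decomposition
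\begin{equation}\label{eq:Phi}
\tau E_z=\sum_{j=1}^{r/s}\Phi_{z,j}\,e_{z,j},\qquad e_{z,j}\in V_{z,j},\quad e_{z,j}\sigma=1 .
\end{equation}
They exist and are unique by Proposition \ref{prop:support}, because $\tau E_z=\int v\,d\phi_z$. Indeed $\Phi_{z,j}=\phi_z(V_{z,j})>0$, and $e_{z,j}\in\W$ is the barycenter of the normalized restriction $\nu_{z,j}$ of $\phi_z$ to $V_{z,j}$.

Let $\mathcal N(z)$ be the set of words $w$ such that the initial $z$ is the only occurrence of a member of $Z$ in $zw$. Put $c_{z,j,w}=e_{z,j}E_w\sigma$ and
\begin{equation}\label{eq:HZ}
H_Z=\sum_{z\in Z}\sum_{j=1}^{r/s}\sum_{w\in\mathcal N(z)}h(\Gamma_we_{z,j})\,c_{z,j,w}\,\Phi_{z,j},
\end{equation}
omitting the terms with $c_{z,j,w}=0$.

\begin{theorem}\label{thm:main}
Let $\mu$ be an ergodic algebraic measure and $Z$ a nonempty set of markers of a common length. The series (\ref{eq:HZ}) converges geometrically in $|w|$, and
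\begin{equation}\label{eq:defect}
0\le H_Z-H(\mu)\le\mu(Z)\log s .
\end{equation}
Moreover $H(\mu)=H_Z$ if and only if $s=1$, that is, if and only if the maps in $S_z$ are monomial in a common basis for one marker $z$, or equivalently for all markers.
\end{theorem}
\begin{IEEEproof}
For $v\in\W$ put
\[
G_z(v)=\sum_{w\in\mathcal N(z)}\mu_v(w)\,h(\Gamma_wv).
\]
By Lemma \ref{lem:basic}(ii), the words of length $n$ in $\mathcal N(z)$ have total $\mu_v$-probability $\pi_n\le C\gamma^n$. Since $0\le h\le\log q$, this proves the convergence. Split the expectation $\EE h(\xi_0)$ in (\ref{eq:blackwell}) according to the last member of $Z$ that ends at or before time $0$ and the word that follows it. By stationarity $H(\mu)=\sum_z\int G_z\,d\phi_z$. Therefore
\begin{equation}\label{eq:I}
H_Z-H(\mu)=\sum_{z,j}\Phi_{z,j}I_{z,j},\qquad I_{z,j}=G_z(e_{z,j})-\int G_z\,d\nu_{z,j}.
\end{equation}

Let $\mathcal R(z)=\{wa:w\in\mathcal N(z),\ a\in K,\ wa\notin\mathcal N(z)\}$ be the set of \emph{return words}. For each $v\in\W$ their cylinders partition $K^{\mathbb N}$ up to a $\mu_v$-null set. The identity
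\[
\mu_v(w)h(\Gamma_wv)=\sum_a\eta(\mu_v(wa))-\eta(\mu_v(w))
\]
makes the series for $G_z$ telescope. The boundary term at length $n$ lies between $0$ and $\pi_nn\log q+\eta(\pi_n)$, so it tends to zero. Hence $G_z(v)=\sum_{w\in\mathcal R(z)}\eta(\mu_v(w))$. Since $e_{z,j}$ is the barycenter of $\nu_{z,j}$,
\begin{equation}\label{eq:KL}
I_{z,j}=\int\sum_{w\in\mathcal R(z)}\mu_v(w)\log\frac{\mu_v(w)}{\mu_{e_{z,j}}(w)}\,d\nu_{z,j}(v).
\end{equation}
This is an average of relative entropies, so it is nonnegative. By Lemma \ref{lem:rank} below it is at most $\log s$. As $\sum_{z,j}\Phi_{z,j}=\mu(Z)$, we obtain (\ref{eq:defect}), and with it $H(\mu)=H_Z$ when $s=1$.

Conversely, suppose that $H(\mu)=H_Z$. Then all $I_{z,j}$ vanish, so $\mu_v$ and $\mu_{e_{z,j}}$ agree on $\mathcal R(z)$ for $\nu_{z,j}$-almost all $v$. These vectors span $V_{z,j}$, and hence
\[
xE_w\sigma=(x\sigma)\,\mu_{e_{z,j}}(w)\qquad(x\in V_{z,j},\ w\in\mathcal R(z)).
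\]
Let $x\in V_{z,j}$ satisfy $x\sigma=0$. For $w\in\mathcal R(z)$ the vector $xE_w$ again lies in a block of a member of $Z$, by Proposition \ref{prop:support}(iii), and again pairs to zero with $\sigma$. By induction $\mu_x$ vanishes on every cylinder made of $n$ successive return words. Up to a set that is null for every $\mu_v$, each cylinder of length at most $n$ is a disjoint union of such cylinders. So $\mu_x=0$ and $x=0$. The functional $x\mapsto x\sigma$ is thus injective on $V_{z,j}$, which forces $s=1$.
\end{IEEEproof}

The remaining estimate is a form of the known bound on mutual information by the logarithm of a rank. We include a proof.

\begin{lemma}\label{lem:rank}
For all $z$ and $j$ we have $I_{z,j}\le\log s$.
\end{lemma}
\begin{IEEEproof}
Drop the indices $z,j$. If $\mu_e(w)=0$ then $E_w$ vanishes on $U_z$, so we sum only over return words with $\mu_e(w)>0$. Define
\[
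b_w=\frac1{\mu_e(w)}\int\mu_v(w)\,v\,d\nu(v)\in V\cap\W,\qquad
\Lambda x=\sum_w(xE_w\sigma)\,b_w\quad(x\in V).
\]
The linear map $\Lambda$ preserves the compact convex set $V\cap\W$, which spans $V$. Its powers are therefore bounded, its eigenvalues have modulus at most $1$, and its trace is at most $s$. Jensen's inequality in (\ref{eq:KL}) gives
\[
\exp I\le\sum_w\int\frac{\mu_v(w)^2}{\mu_e(w)}\,d\nu(v)=\sum_wb_wE_w\sigma=\operatorname{tr}\Lambda\le s .
\]
\end{IEEEproof}

In the model of \cite{MMN} we have $r=1$. Taking $Z=\{1,\dots,q-1\}$ gives $\mathcal N(j)=\{0^m:m\ge0\}$, and (\ref{eq:HZ}) becomes (\ref{eq:old}), with coinciding atoms listed separately. No linear system has to be solved, since (\ref{eq:Phi}) gives $\Phi_j=\mu(j)$.

\subsubsection*{Example 1}
Let $p\ne p'$ be laws of absorption times of finite Markov chains, both with support $\{1,2,\dots\}$, and let $m,m'$ be their means. Consider the stationary binary process whose gaps between successive ones are independent and drawn alternately from $p$ and $p'$. The word $1$ has rank two, with one dimension for each phase. Each word $0^k1$ acts on $U_1$ by an invertible antidiagonal matrix. Every word is a factor of a word that begins and ends with $1$, so $r=2$ and $s=1$. No word has rank one, but (\ref{eq:HZ}) is exact. It gives $H(\mu)=\sum_k(\eta(p_k)+\eta(p'_k))/(m+m')$.

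\medskip
We now determine the noise models for which the formula is always exact. Call an output symbol $a$ \emph{unambiguous} if $R_{ab}>0$ for exactly one input $b$.

\begin{theorem}\label{thm:noise}
Fix a memoryless channel $R$ with finite alphabets in which every output symbol can occur. If it has an unambiguous symbol, or if its output is independent of its input, then $H(\mu)=H_Z$ for every irreducible Markov source and every $Z$. Otherwise, for Lebesgue almost every transition matrix, $H(\mu)<H_Z$ for every $Z$.
\end{theorem}
\begin{IEEEproof}
An unambiguous symbol has rank one by (\ref{eq:hmm}). If the output is independent of the input, then $\mu$ is a product measure and $d=1$. In both cases $s=1$.

Suppose that neither case holds. If a source gives $s=1$, take a marker $z$ and $n=r!$. The $n$th powers of the elements of $S_z$ are then diagonal in a common basis, so
\begin{equation}\label{eq:swap}
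\mu\big(x(zu)^n(zv)^nzy\big)=\mu\big(x(zv)^n(zu)^nzy\big)\quad\text{for all words }x,y,u,v .
\end{equation}
Cylinder probabilities are rational functions on the convex set of positive stochastic matrices, and there are countably many pairs $(z,n)$. It is therefore enough to find one positive stochastic matrix at which (\ref{eq:swap}) fails for every $z$ and every $n\ge1$.

Let $k$ be the number of inputs, and choose $a_0$ such that $R_{a_0b}$ is not constant in $b$. Choose distinct real numbers $f_b$ with
\[
\sum_bf_b=0,\qquad\sum_bf_b^2=k,\qquad\sum_bR_{a_0b}f_b\ne0 .
\]
Let $J$ be the $k\times2$ matrix with rows $(1,tf_b)$. For small $t\in(0,1)$ the matrix $P=JJ^{T}/k$ is positive and doubly stochastic. The output measure satisfies $\mu(w)=(M_w)_{11}$, where $M_a=J^TD_aJ/k$. Each $M_a$ is symmetric and positive definite, since $a$ arises from at least two inputs and the $f_b$ are distinct. The matrix $M_{a_0}$ is not diagonal, so this representation is minimal. Also $\sum_aM_a=\diag(1,t^2)$ does not commute with $M_{a_0}$, so the $M_a$ do not all commute.

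If (\ref{eq:swap}) held, all matrices $(M_zM_u)^n$ would commute. Take $u=\bar z$ and $u=a\bar z$, where $\bar z$ is $z$ reversed. The resulting matrices $G=M_zM_z^T$ and $G_a=M_zM_aM_z^T$ are positive definite, so each is a polynomial in its $n$th power. They would thus commute with one another. So would the matrices $G_aG^{-1}=M_zM_aM_z^{-1}$, a contradiction.
\end{IEEEproof}

\section{Approximating the entropy rate}\label{sec:approx}
We return to series in a single index $m$. In this section the representation need not be minimal.

\medskip
\textit{Assumption 1:} $q\ge2$, the $E_a$ are nonnegative $d\times d$ matrices, $E$ is stochastic with stationary law $\tau$, and $\sigma$ is the column of ones. The matrix $E_0$ is primitive, and $E_1,\dots,E_{q-1}$ have rank one.
\medskip

The model of \cite{MMN} satisfies this assumption with $d=q$. The matrix $E\ge E_0$ is irreducible, so $\mu$ is ergodic. Theorem \ref{thm:main} with $Z=\{1,\dots,q-1\}$ gives
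\begin{equation}\label{eq:tm}
H(\mu)=\sum_{m\ge0}t_m,\qquad t_m=\sum_{j=1}^{q-1}F(\tau E_jE_0^m),\qquad F(v)=\sum_a\eta(vE_a\sigma)-\eta(v\sigma).
\end{equation}
The terms involve only cylinder probabilities, so they do not depend on the representation. Note that $F(cv)=cF(v)$ for $c>0$. Write $H_N=\sum_{m\le N}t_m$.

Let $\lambda\in(0,1)$ be the Perron eigenvalue of $E_0$, and let $\bar\tau$ be its positive left eigenvector with $\bar\tau\sigma=1$. Since $F(\bar\tau)>0$, the error $H(\mu)-H_N$ has exact order $\lambda^N$. List the other nonzero eigenvalues, with multiplicity, as $\lambda\theta_1,\dots,\lambda\theta_D$. Thus $D\le d-1$ and $0<|\theta_i|<1$. If $D=0$, the series is geometric from $m=d$ on and has a finite closed form. We assume $D\ge1$.

Arrange the numbers $\lambda\theta^\alpha=\lambda\theta_1^{\alpha_1}\cdots\theta_D^{\alpha_D}$, one for each $\alpha\in\mathbb N_0^D$, in a sequence $x_1,x_2,\dots$ of nonincreasing modulus. Put $\ell_i=\log(1/|\theta_i|)$. The number of $\alpha$ with $\sum_i\alpha_i\ell_i\le t$ is asymptotic to $t^D/(D!\,\ell_1\cdots\ell_D)$. Hence $\log(1/|x_n|)\sim(D!\,\ell_1\cdots\ell_D\,n)^{1/D}$ and
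\begin{equation}\label{eq:count}
\sum_{i\le n}\log\frac1{|x_i|}\sim c_*\,n^{1+1/D},\qquad c_*=\frac D{D+1}\,(D!\,\ell_1\cdots\ell_D)^{1/D}.
\end{equation}
Given $N$, put $L=\lfloor\sqrt N\rfloor$ and $n=N-L$, and define
\begin{equation}\label{eq:weights}
p(x)=\prod_{i=1}^n\frac{x-x_i}{1-x_i}=\sum_{i=0}^np_ix^i,\qquad
H_N^*=\operatorname{Re}\sum_{i=0}^np_iH_{L+i}=\sum_{m=0}^N\omega_mt_m .
\end{equation}
The weights are $\omega_m=\operatorname{Re}\sum_{i\ge\max(0,m-L)}p_i$. They depend only on $N$ and the spectrum of $E_0$. Below, $C$ denotes constants independent of $N$ that may change from line to line.

\begin{theorem}\label{thm:fast}
Under Assumption 1, with $D\ge1$, the weights $\omega_m$ are bounded uniformly in $m$ and $N$, and
\[
|H(\mu)-H_N^*|\le\exp\big(-(c_*-o(1))N^{1+1/D}\big)\qquad(N\to\infty).
\]
In particular the error is $O(\exp(-cN^{d/(d-1)}))$ for some $c>0$.
\end{theorem}
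\begin{IEEEproof}
We have $|x_i|\le\lambda<1$ and $\sum_i|x_i|<\infty$, so $\prod_i(1-|x_i|)>0$. Hence for $t\ge0$
\begin{equation}\label{eq:coef}
\sum_{i=0}^n|p_i|t^i\le C\prod_{i=1}^n(t+|x_i|).
\end{equation}
Taking $t=1$ bounds the weights.

Let $\mathcal T$ be the complex span of the generalized left eigenvectors of $E_0$ for the eigenvalues $\lambda\theta_i$. Let $Q=\lambda^{-1}E_0|_{\mathcal T}$, and use coordinates in a Jordan basis for $Q$. For $m\ge d$,
\[
\tau E_jE_0^m=b_j\lambda^m(\bar\tau+y^{(j)}Q^m)
\]
with $b_j>0$ and $y^{(j)}\in\mathcal T$. All $\bar\tau E_a\sigma$ are positive, so $f(y)=F(\bar\tau+y)$ extends holomorphically to a neighborhood of $0$ in $\mathcal T$. Write $f(y)=\sum_\alpha a_\alpha y^\alpha$, where $|a_\alpha|\le C_0^{|\alpha|+1}$ for some $C_0$. For large $m$ we have $t_m=\sum_jb_j\lambda^mf(y^{(j)}Q^m)$.

Put $\rho=|x_{n+1}|/\lambda$ and
\[
u_m=\sum_jb_j\lambda^m\sum_{|\theta^\alpha|>\rho}a_\alpha(y^{(j)}Q^m)^\alpha .
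\]
The operator $g(y)\mapsto\lambda g(yQ)$ sends $y^\alpha$ to a combination of monomials with the same value of $\theta^\alpha$. On the span of the monomials with $|\theta^\alpha|>\rho$ it is triangular in a suitable order, with diagonal entries $\lambda\theta^\alpha$. Its characteristic polynomial therefore divides $p$. By the Cayley--Hamilton theorem, $\sum_ip_iu_{m+i}=0$ for every $m$. Since $p(1)=1$,
\begin{equation}\label{eq:err}
H(\mu)-\sum_ip_iH_{L+i}=\sum_{m>L}\sum_ip_i\,(t_{m+i}-u_{m+i}).
\end{equation}

Fix $\kappa\in(0,1)$. The $i$th coordinate of $y^{(j)}Q^m$ is $O(m^D|\theta_i|^m)$. So for $m$ beyond a threshold independent of $N$, it has modulus at most $|\theta_i|^{\kappa m}/(2C_0)$. For such $m$,
\[
|t_m-u_m|\le C\sum_{|\theta^\alpha|\le\rho}2^{-|\alpha|}|\theta^\alpha|^{\kappa m}\le C\rho^{\kappa m}.
\]
When $N$ is large, $L$ exceeds the threshold and $\rho^\kappa\le1/2$. Then (\ref{eq:err}) and (\ref{eq:coef}) give
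\[
|H(\mu)-H_N^*|\le C\prod_{i=1}^n(\rho^\kappa+|x_i|)\le C\prod_{i=1}^n2\,(|x_i|/\lambda)^\kappa .
\]
By (\ref{eq:count}) the logarithm of the right side is $-(\kappa c_*+o(1))N^{1+1/D}$. Since $\kappa<1$ was arbitrary, the theorem follows.
\end{IEEEproof}

For a fixed model with known spectrum, count exact complex arithmetic, comparisons and logarithms at unit cost. The terms $t_0,\dots,t_N$ take $O(N)$ operations. The numbers $x_i$ can be listed with a heap, and $p$ can be expanded by a product tree with fast multiplication, in $O(N\log^2N)$ operations in all. Accuracy $\delta$ therefore takes
\[
O\big((\log(1/\delta))^{1-1/d}(\log\log(1/\delta))^2\big)
\]
operations, compared with $O(\log(1/\delta))$ in \cite{Mu}.

We next show that the rate is sharp. Let $E_0$ be a positive matrix with row sums less than $1$. For a probability vector $e$, let $\mu^e$ be the binary measure with $E_1=(\sigma-E_0\sigma)e$. It satisfies Assumption 1, and we write $t_m(e)$ for its terms in (\ref{eq:tm}). The lower bound is a worst case over these measures, and does not concern weights tailored to one measure.

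\begin{theorem}\label{thm:opt}
Let $d\ge2$. For Lebesgue almost every positive $d\times d$ matrix $E_0$ with row sums less than $1$,
\[
\inf_{\omega\in\R^{N+1}}\ \sup_e\Big|H(\mu^e)-\sum_{m=0}^N\omega_mt_m(e)\Big|\ge\exp\big(-(c_*+o(1))N^{d/(d-1)}\big).
\]
\end{theorem}
\begin{IEEEproof}
For almost every $E_0$ the eigenvalues are nonzero and distinct, so that $D=d-1$, and no left eigenvector pairs to zero with $\sigma$. We may also assume that
\begin{equation}\label{eq:dioph}
|\theta^k-1|\ge C^{-1}\|k\|^{-D-1}\qquad(k\in\mathbb Z^D\setminus\{0\}).
\end{equation}
To see this, take as coordinates $\log|\theta_i|$ for each real $\theta_i$, and $\log|\theta_i|$ and $\arg\theta_i$ for one member of each conjugate pair. Locally, the map from $E_0$ to these coordinates is a submersion. For $k\ne0$, either $\log|\theta^k|$ is a nonzero integer linear form in the coordinates, or $\arg\theta^k$ is such a form modulo $2\pi$. In a bounded box the set where $|\theta^k-1|<\epsilon$ thus has measure $O(\epsilon)$, uniformly in $k$. The Borel--Cantelli lemma gives (\ref{eq:dioph}).

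Fix arbitrary real weights and put $\omega_m=0$ for $m>N$. All constants and neighborhoods below are independent of $N$ and of the weights.

\emph{Step 1: the error as a power series.} We have $\tau E_1=\mu^e(1)e$, and $\mu^e(1)$ is at least the smallest entry of $\sigma-E_0\sigma$. Take $e$ proportional to $\bar\tau+y$, where $y$ is a small real vector in $\mathcal T$. Up to a positive factor that is bounded below, the error is
\[
g(y)=\sum_{m\ge0}(1-\omega_m)\lambda^mf(yQ^m)=\sum_\alpha\frac{a_\alpha\,\psi(\lambda\theta^\alpha)}{1-\lambda\theta^\alpha}\,y^\alpha,
\qquad\psi(x)=1-(1-x)\sum_{m=0}^N\omega_mx^m .
\]
The polynomial $\psi$ has degree at most $N+1$, and $\psi(1)=1$.

Scale the eigenvectors so that each pairs to $1$ with $\sigma$, and put $\beta_i=(1-\lambda\theta_i)/(1-\lambda)$. In these coordinates
\[
f(y)=\eta\Big(\lambda\big(1+\textstyle\sum\theta_iy_i\big)\Big)+\eta\Big((1-\lambda)\big(1+\sum\beta_iy_i\big)\Big)-\eta\Big(1+\sum y_i\Big).
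\]
For $|\alpha|\ge2$ this gives
\[
|a_\alpha|=\frac{(|\alpha|-2)!}{\alpha!}\,\big|\lambda\theta^\alpha+(1-\lambda)\beta^\alpha-1\big| .
\]
Each $|\beta_i|$ exceeds $1$. So only finitely many $a_\alpha$ vanish, and the others satisfy $|a_\alpha|\ge C^{-|\alpha|-1}$. Put
\[
A=\sup\{|\psi(\lambda\theta^\alpha)|:a_\alpha\ne0\}.
\]

\emph{Step 2: a lower bound for $A$.} Fix $i_0$ such that every $x_i$ with $i>i_0$ belongs to an index with $a_\alpha\ne0$. The $N+2$ points $x_i$ with $i_0<i\le i_0+N+2$ have indices $|\alpha|\le CN$. By (\ref{eq:dioph}), for $N\ge2$ they satisfy $|x_i-x_l|\ge N^{-C}|x_l|$ when $i\ne l$. Lagrange interpolation at these points gives
\[
1=\psi(1)\le A\,(N+2)(2N^C)^{N+1}\prod_{l=i_0+1}^{i_0+N+2}|x_l|^{-1}.
\]
By (\ref{eq:count}),
\begin{equation}\label{eq:A}
A\ge\exp\big(-(c_*+o(1))N^{1+1/D}\big).
\end{equation}

\emph{Step 3: a large coefficient of low degree.} Consider the $N+2$ points $\zeta_k=\lambda\theta_1^k$ with $k_0\le k\le k_0+N+1$, where $k_0$ is fixed so that the corresponding $a_\alpha$ are nonzero. If $|x|\le\min_k|\zeta_k|$, then
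\[
\frac{|x-\zeta_l|}{|\zeta_k-\zeta_l|}\le\frac2{1-|\theta_1|}\qquad(k\ne l).
\]
Lagrange interpolation gives $|\psi(x)|\le C^N\max_k|\psi(\zeta_k)|$ for such $x$. On the other hand, $|\lambda\theta^\alpha|>\min_k|\zeta_k|$ implies $|\alpha|\le CN$. So some $\alpha$ with $a_\alpha\ne0$ and $|\alpha|\le CN$ has $|\psi(\lambda\theta^\alpha)|\ge C^{-N}A$. The corresponding Taylor coefficient of $g$ also has modulus at least $C^{-N}A$, with a larger $C$.

\emph{Step 4: real values of $y$.} Choose a basis of $\mathcal T$ consisting of real vectors. By its power series, $|g|\le CA$ on a small fixed polydisc for this basis. Let $\epsilon$ be the supremum of $|g|$ over the real points of that polydisc. We use the two-constants theorem \cite{Ra} in the following form. There is an absolute constant $\kappa_0\in(0,1)$ such that a holomorphic function bounded by $M$ on the unit disc, and by $\epsilon\le M$ on $(-1,1)$, is bounded by $M^{1-\kappa_0}\epsilon^{\kappa_0}$ on the disc of radius $1/2$.

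Applying this in one variable at a time gives $|g|\le(CA)^{1-\kappa}\epsilon^\kappa$ on the polydisc of half the radius, where $\kappa=\kappa_0^D$. That set contains a fixed polydisc in the eigenvector coordinates. Cauchy's estimate for the coefficient found in Step 3 yields
\[
C^{-N}A\le C^NA^{1-\kappa}\epsilon^\kappa .
\]
Thus $\epsilon\ge C^{-N}A$ for a larger $C$, and (\ref{eq:A}) completes the proof.
\end{IEEEproof}

\subsubsection*{Example 2}
The first numerical example of \cite{MMN} has $q=2$, $\epsilon_1=0.01$ and
\[
E=\begin{pmatrix}0.85&0.15\\0.28&0.72\end{pmatrix}.
\]
Here $\lambda\approx0.8505$ and $\theta_1\approx0.00788$. The unweighted error has order $\lambda^N$. Theorem \ref{thm:fast} gives $\exp(-(c_*-o(1))N^2)$ with $c_*=\frac12\log(1/\theta_1)\approx2.42$. Already
\[
H_2^*=t_0+t_1+\frac{t_2}{1-\lambda}
\]
is about $0.7005$ when converted to bits. Table I of \cite{MMN} lists $0.70083$ at $N=30$ and $0.70037$ at $N=100$.

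\end{document}
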